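# A Short Proof of the Stability of Fast Subspace Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—Doukopoulos and Moustakides showed that their Fast Data Projection Method (FDPM) does not accumulate round-off errors and regains orthonormality at a rate that stays positive as the step size tends to zero. We derive this theorem from the Pythagorean identity for the Frobenius norm, without Kronecker products, spectral analysis or stochastic approximation. As in the original, the error is treated to first order, the data contain nondegenerate white noise, and the step size is small (we need the last condition only for the noise subspace). The signal may be bounded or i.i.d.; general stationary ergodic signals are treated conditionally on the signal. A second short argument removes the linearization: under the same data assumptions, in exact arithmetic, and with a small enough step in the noise case, FDPM converges exponentially to orthonormality from every initial matrix of full rank.**

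***Index Terms*—Fast data projection method, Householder reflector, numerical stability, orthogonality defect, subspace tracking.**

## I. Introduction

A subspace tracker that spends $O(NL)$ operations on each update of an $N\times L$ basis cannot afford to orthonormalize that basis from scratch. Any loss of orthonormality must be repaired by the recursion itself. The main theorem of Doukopoulos and Moustakides [1, Theorem 3] asserts that FDPM has this property for both the signal and the noise subspace. Our purpose is to give an elementary proof.

### A. Problem Definition

Let $2\le L\le N$; for $L=1$ the algorithm normalizes a single vector and there is nothing to prove. Given an $N\times L$ estimate $\mathbf U_{n-1}$ and an observation $\mathbf y_n\in\mathbb R^N$, FDPM computes

$$\mathbf r_n=\mathbf U_{n-1}^t\mathbf y_n,\qquad \mathbf a_n=\mathbf r_n-\|\mathbf r_n\|\mathbf e_1,\qquad \mathbf H_n=\mathbf I-\frac{2\mathbf a_n\mathbf a_n^t}{\|\mathbf a_n\|^2},\tag{1}$$

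$$\mathbf B_n=\mathbf I\pm\mu_n\mathbf y_n\mathbf y_n^t,\qquad \mathbf Z_n=\mathbf B_n\mathbf U_{n-1}\mathbf H_n,\tag{2}$$

and obtains $\mathbf U_n$ by scaling the columns of $\mathbf Z_n$ to unit length. The plus sign tracks the signal subspace and the minus sign the noise subspace. We set $\mathbf H_n=\mathbf I$ if $\mathbf a_n=0$. In all cases $\mathbf H_n$ is orthogonal, and its first column $\mathbf h_n$ satisfies

$$\mathbf r_n=\|\mathbf r_n\|\mathbf h_n.\tag{3}$$

Both step size rules of [1, (16)] satisfy $0\le\mu_n\|\mathbf y_n\|^2\le\gamma$. Here $\gamma=\bar\mu$ or $\gamma=\bar\mu/(1-\nu)$, where $\bar\mu$ is the normalized step size and $\nu$ is a fixed forgetting factor. (If $\mathbf y_n=0$, take $\mu_n=0$.) We assume $\gamma<1$ in the noise case, and use only the consequence

$$\|\mathbf B_n\mathbf v\|\ge s\|\mathbf v\|\quad\text{for all }\mathbf v,\qquad s=\begin{cases}1,&\text{signal subspace},\\ 1-\gamma,&\text{noise subspace}.\end{cases}\tag{4}$$

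The orthonormality error and its power are

$$\mathcal E_n=\mathbf U_n^t\mathbf U_n-\mathbf I,\qquad e_o(n)=\mathbb E\big[\|\mathcal E_n\|_{\rm F}^2\big].$$

We follow the terminology of [1, Section III-C]. The algorithm is *stable*, with rate $r>0$, if $e_o(n)=O(e^{-2rn})$ in the absence of round-off. It is *robust* if round-off errors do not accumulate in $e_o(n)$. The statement to be proved is the following.

> For data with a white noise component and for small step size, both versions of FDPM are stable and robust, with rate $c+o(1)$ as $\bar\mu\to0$, where $c>0$ does not depend on the step size.

### B. Literature Review

FDPM [1], [2] is a fast form of the data projection method of Yang and Kaveh [3]. The proof in [1, Appendix III] linearizes the error recursion and vectorizes it by Kronecker products. It then appeals to stochastic approximation [4] to replace the random system matrix by its mean. The eigenvalues of this $L^2\times L^2$ matrix are confined to $[-1,1]$ by two Rayleigh quotient arguments, and white noise is used to exclude the endpoints. We take from [1] the error recursion and the idea that white noise makes the contraction strict. We do not need the steps in between.

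Stability analyses of related trackers were given by Bartelmaos and Abed-Meraim [5] and by Badeau, Richard and David [6]. We have not compared those analyses with ours in detail, and we claim no priority for the observation that erasing a diagonal cannot increase the Frobenius norm.

Our tools have familiar sources. Splitting the Frobenius norm into diagonal and off-diagonal parts is the standard device for Jacobi's eigenvalue method [7]. Combining Pythagoras with a lower bound on the expected loss is how Strohmer and Vershynin analyze the randomized Kaczmarz method [8].

For the global result, the closest work is that of Detherage and Shah [9], who use the volume spanned by unit vectors to prove convergence of a random pairwise orthogonalization; see also Steinerberger [10]. Measuring the gain from a normalization by the arithmetic–geometric mean (AM–GM) inequality is known from matrix scaling [11]. Cheng *et al.* [12] point out, for orthonormal estimates, that the data update moves only one vector of a suitably rotated basis.

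## II. White Noise and Excitation

Let $\mathcal F_n$ contain the initialization, the data and the round-off errors up to time $n$. Write $\mathbb E_{n-1}$ for expectation given $\mathcal F_{n-1}$. For a symmetric matrix $\mathbf A$, put $Q_{\mathbf A}(\mathbf y)=\mathbf y^t\mathbf A\mathbf y/\|\mathbf y\|^2$, with $Q_{\mathbf A}(0)=0$. We need one property of the data: for some $\kappa>0$,

$$\mathbb E_{n-1}\big[Q_{\mathbf A}(\mathbf y_n)^2\big]\ge\kappa\|\mathbf A\|_{\rm F}^2\tag{5}$$

for all $n$ and all symmetric $\mathcal F_{n-1}$-measurable $\mathbf A$. Taking $\mathbf A=\mathbf I$ shows that $\kappa\le1/N<1$.

The white noise hypothesis is left informal in [1]. For the model $\mathbf y_n=\mathbf x_n+\mathbf w_n$, we make it precise in A1 below. Condition A2 serves only to make $\kappa$ uniform in time, and Remarks 1 and 2 dispense with it.

**A1)** The $\mathbf w_n$ are identically distributed, $\mathbf w_n$ is independent of $(\mathcal F_{n-1},\mathbf x_n)$, and no nonzero polynomial of degree at most two vanishes almost surely at $\mathbf w_n$. The last requirement holds for any noise with a density.

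**A2)** There are $\alpha,\beta>0$ such that $\mathbb P(\|\mathbf x_n\|\le\beta\mid\mathcal F_{n-1})\ge\alpha$ for all $n$. This holds for bounded signals with any dependence, and for signals drawn independently of the past from any fixed distribution.

*Lemma 1:* Under A1, there is a function $k:\mathbb R^N\to(0,1/N]$, depending only on the noise distribution, such that (5) holds with $\mathbb E_{n-1}[k(\mathbf x_n)]$ in place of $\kappa$. Under A1 and A2, (5) holds with a constant $\kappa>0$ that does not depend on the step size.

*Proof:* See Appendix I. ∎

Property (5) passes from the data to the reflector.

*Lemma 2:* Assume (5). Let $\mathbf U\ne0$ and a symmetric $L\times L$ matrix $\mathcal E$ be $\mathcal F_{n-1}$-measurable. Form $\mathbf h_n$ from $\mathbf r_n=\mathbf U^t\mathbf y_n$, and let $\lambda$ be the largest eigenvalue of $\mathbf U^t\mathbf U$. Then

$$\mathbb E_{n-1}\big[(\mathbf h_n^t\mathcal E\mathbf h_n)^2\big]\ge\frac{\kappa}{\lambda^2}\,\|\mathbf U\mathcal E\mathbf U^t\|_{\rm F}^2.\tag{6}$$

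*Proof:* See Appendix I. ∎

## III. Stability and Robustness of FDPM

### A. The Theorem of Doukopoulos and Moustakides

Let $\operatorname{off}\{\cdot\}$ set the diagonal of a matrix to zero, and let $\delta_n=\pm2\mu_n+\mu_n^2\|\mathbf y_n\|^2$. By (2) and (3),

$$\mathbf Z_n^t\mathbf Z_n=\mathbf I+\delta_n\|\mathbf r_n\|^2\mathbf e_1\mathbf e_1^t+\mathbf H_n^t\mathcal E_{n-1}\mathbf H_n.\tag{7}$$

If $\mathbf D_n$ is the diagonal part of this matrix, normalizing the columns gives

$$\mathcal E_n=\mathbf D_n^{-1/2}\operatorname{off}\{\mathbf H_n^t\mathcal E_{n-1}\mathbf H_n\}\mathbf D_n^{-1/2}+\mathcal V_n,\tag{8}$$

where the symmetric matrix $\mathcal V_n$ accounts for round-off at step $n$.

As in [1], we first study (8) to first order in the error. By the *first-order recursion* we mean (8) with the coefficients $\mathbf H_n,\mathbf D_n$ computed from an orthonormal matrix in place of $\mathbf U_{n-1}$. Any $\mathcal F_{n-1}$-measurable orthonormal matrix is allowed, so the reflectors may depend on each other and on the error.

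*Theorem 1:* Assume (5), and let

$$\rho=\sqrt{1-\kappa}\,/s.$$

In the noise case assume $\gamma<1-\sqrt{1-\kappa}$, so that $\rho<1$ in both cases. If $e_o(0)<\infty$ and $\mathbb E[\|\mathcal V_n\|_{\rm F}^2]\le\epsilon^2$ for all $n$, then the first-order recursion satisfies

$$\sqrt{e_o(n)}\le\rho^n\sqrt{e_o(0)}+\frac{\epsilon}{1-\rho}\qquad\text{for all }n.\tag{9}$$

It is therefore stable and robust. With $c=-\frac12\log(1-\kappa)>0$, the rate is $c$ for the signal subspace and $c+\log(1-\gamma)=c+O(\bar\mu)$ for the noise subspace.

*Proof:* See Appendix II. ∎

The mechanism is visible in (8). The reflection preserves the norm of the error but, on average, places at least a fixed fraction of it on the diagonal. The normalization then erases the diagonal. Neither effect weakens as the step size decreases. The round-off errors need not be centered or uncorrelated with the state.

*Remark 1:* The conclusion reached in [1] is that the averaged map $\mathcal E\mapsto\mathbb E[\operatorname{off}\{\mathbf H_n^t\mathcal E\mathbf H_n\}]$ is stable. This follows from A1 alone. For a deterministic symmetric $\mathcal E$, use the first part of Lemma 1 in (12) below, take expectations, and apply Jensen's inequality. On symmetric matrices, which are the only possible errors, the averaged map then has norm at most $(1-\mathbb E[k(\mathbf x_n)])^{1/2}<1$.

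*Remark 2:* Let the signal be any stationary ergodic process independent of the noise. Condition on the whole signal, so that it belongs to $\mathcal F_0$, and understand A1, $e_o(n)$ and the round-off bound conditionally. Appendix II then applies at step $n$ with the factor $\rho_n=\sqrt{1-k(\mathbf x_n)}/s$. Extending the signal to negative times, we obtain

$$\sqrt{e_o(n)}\le\rho_1\cdots\rho_n\sqrt{e_o(0)}+\epsilon\,(1+\rho_n+\rho_n\rho_{n-1}+\cdots).$$

By the ergodic theorem, $-\frac1n\log(\rho_1\cdots\rho_n)\to c+\log s$ almost surely, where now $c=-\frac12\mathbb E[\log(1-k(\mathbf x_1))]>0$. When $c+\log s>0$, the same theorem in reversed time shows that the series converges almost surely, and its distribution does not depend on $n$. Thus every rate below $c+\log s$ is attained, and round-off does not accumulate.

### B. Stability Without Linearization

Theorem 1 is local, as is the analysis in [1]. The simulations in [1] suggest that FDPM also recovers from a large loss of orthonormality. The next theorem, which is not needed for Theorem 1, confirms this.

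*Theorem 2:* Assume (5), and run FDPM in exact arithmetic from any fixed $\mathbf U_0$ of rank $L$. There is a constant $K\ge1$, depending only on $L$, such that for $n\ge1$

$$e_o(n)\le\frac{Kf_0}{s^2}\left(\frac{1-\kappa/K^2}{s^2}\right)^{n-1},\qquad f_0=\frac{(\|\mathbf U_0\|_{\rm F}^2/L)^L}{\det(\mathbf U_0^t\mathbf U_0)}-1.\tag{10}$$

Let $c'=-\frac12\log(1-\kappa/K^2)>0$. The signal version is stable with rate $c'$ for every step size. The noise version is stable with rate $c'+\log(1-\gamma)=c'+O(\bar\mu)$ whenever this number is positive.

*Proof:* See Appendix III. ∎

The rank condition is necessary, because (2) cannot increase the rank.

## IV. Conclusion

The first-order stability and robustness of FDPM follow from the Pythagorean identity and the excitation supplied by white noise. The argument bounds the error power directly, so the random recursion never has to be replaced by an averaged one. In exact arithmetic, the same excitation gives convergence from every initial matrix of full rank. The rates and step size thresholds obtained here are guarantees and are not claimed to be sharp.

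## Appendix I
## Proof of Lemmas 1 and 2

*Proof of Lemma 1:* For symmetric $\mathbf A$ with $\|\mathbf A\|_{\rm F}=1$, let $g(\mathbf x,\mathbf A)=\mathbb E[Q_{\mathbf A}(\mathbf x+\mathbf w_1)^2]$. This function is positive by A1 and lower semicontinuous by Fatou's lemma, so it has a positive minimum on every compact set. Hence $k(\mathbf x)=\min_{\mathbf A}g(\mathbf x,\mathbf A)$ is positive, and is at least some $k_\beta>0$ on $\|\mathbf x\|\le\beta$. The choice $\mathbf A=\mathbf I/\sqrt N$ gives $k\le1/N$. Conditioning on $(\mathcal F_{n-1},\mathbf x_n)$ proves the first assertion. Under A2 we may take $\kappa=\alpha k_\beta$. ∎

*Proof of Lemma 2:* Let $\mathbf A=\mathbf U\mathcal E\mathbf U^t$. By (3), $\mathbf y_n^t\mathbf A\mathbf y_n=\|\mathbf r_n\|^2\,\mathbf h_n^t\mathcal E\mathbf h_n$. Since $\|\mathbf r_n\|^2\le\lambda\|\mathbf y_n\|^2$, we have $|Q_{\mathbf A}(\mathbf y_n)|\le\lambda|\mathbf h_n^t\mathcal E\mathbf h_n|$. Square and apply (5). ∎

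## Appendix II
## Proof of Theorem 1

Write $\mathcal E=\mathcal E_{n-1}$, and let $\mathbf U$ be the orthonormal matrix from which the coefficients are computed. The matrix $\mathbf H_n^t\mathcal E\mathbf H_n$ has the same Frobenius norm as $\mathcal E$, and its first diagonal entry is $\mathbf h_n^t\mathcal E\mathbf h_n$. Therefore

$$\|\operatorname{off}\{\mathbf H_n^t\mathcal E\mathbf H_n\}\|_{\rm F}^2\le\|\mathcal E\|_{\rm F}^2-(\mathbf h_n^t\mathcal E\mathbf h_n)^2.\tag{11}$$

In Lemma 2 we have $\lambda=1$ and $\|\mathbf U\mathcal E\mathbf U^t\|_{\rm F}=\|\mathcal E\|_{\rm F}$, so

$$\mathbb E_{n-1}\big[\|\operatorname{off}\{\mathbf H_n^t\mathcal E\mathbf H_n\}\|_{\rm F}^2\big]\le(1-\kappa)\|\mathcal E\|_{\rm F}^2.\tag{12}$$

The first diagonal entry of $\mathbf D_n$ is $\|\mathbf B_n\mathbf U\mathbf h_n\|^2\ge s^2$, by (4). The others equal 1, by (7) applied to $\mathbf U$. The scaling in (8) thus multiplies each off-diagonal entry by at most $1/s$. The triangle inequality in mean square now gives

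$$\sqrt{e_o(n)}\le\rho\sqrt{e_o(n-1)}+\epsilon,$$

and iterating yields (9). ∎

## Appendix III
## Proof of Theorem 2

We use a quantitative form of the AM–GM inequality.

*Lemma 3:* There is $K=K(L)\ge1$ such that, for all $t_1,\dots,t_L\ge0$ with sum $L$,

$$\frac1K\sum_j(t_j-1)^2\le1-\prod_jt_j\le K\Big(\max_jt_j-1\Big)^2.$$

*Proof:* Put $u_j=t_j-1$. Since $\sum u_j=0$, we have $\prod t_j=1-\frac12\|\mathbf u\|^2+O(\|\mathbf u\|^3)$. The ratio $(1-\prod t_j)/\|\mathbf u\|^2$ therefore extends continuously to the compact simplex, with value $\frac12$ at $\mathbf u=0$. It is positive elsewhere by AM–GM, so it lies between two positive constants. Finally, $\|\mathbf u\|\le\sum|u_j|=2\sum\max(u_j,0)\le2L\max u_j$. ∎

For a matrix $\mathbf M$ with linearly independent columns $\mathbf m_j$, consider the following form of the orthogonality defect:

$$f(\mathbf M)=\frac{\prod_j\|\mathbf m_j\|^2}{\det(\mathbf M^t\mathbf M)}-1.$$

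It is nonnegative by Hadamard's inequality, and normalizing the columns does not change it. We follow $f$ through the other two operations of one iteration. Let $\mathbf U=\mathbf U_{n-1}$ have rank $L$, and put $\mathbf M=\mathbf U\mathbf H_n$.

*The data update.* By (3), $\mathbf M^t\mathbf y_n=\|\mathbf r_n\|\mathbf e_1$. Thus $\mathbf y_n$ is orthogonal to the column space $S$ of $\mathbf M'=[\mathbf m_2\cdots\mathbf m_L]$. It follows that $\mathbf B_n$ fixes $S$ pointwise and maps $S^\perp$ into itself. Write $\mathbf m_1=\mathbf p+\mathbf q$ with $\mathbf p\in S$ and $0\ne\mathbf q\in S^\perp$. Since $\det(\mathbf M^t\mathbf M)=\|\mathbf q\|^2\det(\mathbf M'^t\mathbf M')$,

$$f(\mathbf M)=f(\mathbf M')+\big(1+f(\mathbf M')\big)\frac{\|\mathbf p\|^2}{\|\mathbf q\|^2}.$$

Passing to $\mathbf Z_n=\mathbf B_n\mathbf M$ only replaces $\mathbf q$ by $\mathbf B_n\mathbf q$. By (4), the rank is preserved and

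$$f(\mathbf U_n)=f(\mathbf Z_n)\le f(\mathbf M)/s^2.\tag{13}$$

*The reflection.* Let $n\ge2$, so that $\mathbf U$ has unit columns. The eigenvalues of $\mathbf U^t\mathbf U$ sum to $L$; call their maximum $\lambda$ and their product $\Delta$. The numbers $d_j=\|\mathbf m_j\|^2$ also sum to $L$, and $\det(\mathbf M^t\mathbf M)=\Delta$. Hence

$$f(\mathbf U)=\frac{1-\Delta}{\Delta},\qquad f(\mathbf U)-f(\mathbf M)=\frac{1-\prod_jd_j}{\Delta}.\tag{14}$$

We have $d_1-1=\mathbf h_n^t\mathcal E_{n-1}\mathbf h_n$. Moreover, $\mathbf U\mathcal E_{n-1}\mathbf U^t=(\mathbf U\mathbf U^t)^2-\mathbf U\mathbf U^t$ has the eigenvalue $\lambda(\lambda-1)\ge0$, so its Frobenius norm is at least that large. Applying Lemma 3, Lemma 2 and Lemma 3 again,

$$\mathbb E_{n-1}\Big[1-\prod_jd_j\Big]\ge\frac1K\,\mathbb E_{n-1}\big[(d_1-1)^2\big]\ge\frac\kappa K(\lambda-1)^2\ge\frac{\kappa}{K^2}(1-\Delta).$$

Together with (13) and (14), this gives

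$$\mathbb E_{n-1}[f(\mathbf U_n)]\le\frac{1-\kappa/K^2}{s^2}\,f(\mathbf U_{n-1}),\qquad n\ge2.\tag{15}$$

For the first step, AM–GM gives $f(\mathbf U_0\mathbf H_1)\le f_0$, so $f(\mathbf U_1)\le f_0/s^2$ by (13). For $n\ge1$, Lemma 3 applied to the eigenvalues of $\mathbf U_n^t\mathbf U_n$ gives

$$\|\mathcal E_n\|_{\rm F}^2\le K\big(1-\det(\mathbf U_n^t\mathbf U_n)\big)\le Kf(\mathbf U_n).$$

Taking expectations and iterating (15) proves (10). ∎
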